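# The Number of Representatives Selected by the $\ell_{1,2}$ DS3 Program on Noisy Data in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dissimilarity-based Sparse Subset Selection (DS3) chooses representatives of a target set from a source set by penalizing the row norms of an assignment matrix. We ask how many rows of the exact solution are nonzero when no cluster structure is assumed. We study the $\ell_{1,2}$ program with squared Euclidean dissimilarities in fixed dimension, with a regularization parameter proportional to $\sqrt N$. The $N$ targets are arbitrary bounded points perturbed by Gaussian noise of fixed variance. The sources form an arbitrary bounded finite set of covering dimension $n$, chosen independently of the noise. We prove that, with high probability, DS3 selects at most $N^{2n/(3n+2)}$ representatives up to logarithmic factors, however many sources there are. Our main theorem improves this to $N^{n/(2n+1)+\varepsilon}$, unless a single representative is already nearly optimal. The exponent $n/(2n+1)$ is always below one half. It is sharp for every integer $n\ge2$, being attained by Gaussian targets and a fine net of the sphere $\mathbb S^n$.

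## 1 Introduction

Subset selection summarizes a large collection by a few elements, and its usefulness depends on how few they are. The DS3 algorithm of Elhamifar, Sapiro and Sastry [1], which extends [2], replaces the number of representatives by a convex surrogate, the sum of the $\ell_p$-norms of the rows of an assignment matrix. Its output is the set of nonzero rows, with no rounding.

The surrogate does not control the quantity that it replaces, because many rows of small norm can cost as little as one row of large norm. We therefore ask whether the output is sparse and, if so, how sparse. We answer this for $p=2$ in a smoothed model in fixed dimension.

### 1.1 Prior Work on Sparsity of Convex Selection

Earlier results fall into two groups.

The first group concerns exact recovery. The analysis in [1] treats the two ends of the regularization path and sets that jointly partition into groups. For $p=\infty$ the program is a facility location relaxation. Its integrality on separated balls was studied in [3], [4], and in [5], which corrects a claim of [4]. These results need separated clusters or an extreme regularization parameter.

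The second group bounds the support of solutions of convex programs over measures. Representer theorems [6] give bounds of order $N$. Polyanskiy and Wu [7] showed that the nonparametric maximum likelihood estimator of a univariate Gaussian mixture typically has $O(\log N)$ atoms, and called this self-regularization. Multivariate versions are due to Han, Shen and Wu [8] and, for a randomly reweighted likelihood, to Jiang [9]. Wang [10] proved almost sure uniqueness. These works concern a fixed analytic kernel. In DS3 the kernel has a kink, and the position of the kink depends on the solution. We know of no published sublinear bound for DS3 in our setting.

Our proofs borrow several ideas. The data model is that of smoothed analysis [13]. Relating the size of a support to the sensitivity of the fit is familiar from work on degrees of freedom [11], [12]. We also use the adaptive partitions of Birman and Solomjak [15] and the random moment matching of Bourgain and Lindenstrauss [16].

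### 1.2 Paper Contributions

All results are for $p=2$, squared Euclidean dissimilarities and the model of Assumption 1.

**–** We prove that the solution is unique and has at most $N^{2n/(3n+2)}$ nonzero rows, up to logarithms. The bound needs no separation and does not depend on the number of sources.

**–** We improve the bound to $N^{n/(2n+1)+\varepsilon}$ whenever one representative is not nearly optimal.

**–** We prove a matching lower bound for every integer $n\ge2$. The program therefore regularizes itself, but its output can grow polynomially with $N$.

## 2 Dissimilarity-based Sparse Subset Selection (DS3)

### 2.1 Problem Statement

Let $\mathbb X=\{x_1,\dots,x_M\}$ be the source set and $Y=(y_1,\dots,y_N)$ the targets, all in $\mathbb R^d$. Put $d_{ij}=\frac12|x_i-y_j|^2$. Writing $z_i$ for the $i$-th row of $Z$, the program is

$$
\min_Z\ \lambda\sum_{i=1}^M\|z_i\|_2+\sum_{i,j}d_{ij}z_{ij}\qquad\text{s.t.}\quad \mathbf 1^\top Z=\mathbf 1^\top,\ \ Z\ge0. \tag{1}
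$$

We denote by $K$ the number of nonzero rows of its solution.

**Assumption 1.** The numbers $d$, $n\in[1,d]$, $C_{\mathbb X}$, $\sigma>0$ and $\kappa>0$ are fixed.

1. The sources are distinct deterministic points of the unit ball. For every $w\in(0,1]$ they can be covered by $C_{\mathbb X}w^{-n}$ balls of radius $w$.
2. The targets are independent, with $y_j\sim\mathcal N(\theta_j,\sigma^2I)$ and arbitrary $|\theta_j|\le1$.
3. The regularization parameter is $\lambda=\kappa\sqrt N$.

**Remark 1.** The covering condition always holds with $n=d$, and $M$ is unrestricted. The sources may be the noise-free points $\theta_j$, but not the noisy points $y_j$. The scale of $\lambda$ balances the two terms of (1): a partition into $L$ equal groups has penalty $\kappa N\sqrt L$, and encoding costs are of order $N$.

### 2.2 Formulation over Measures

Let $\varphi_x(y)=\langle x,y\rangle-|x|^2/2$. For a nonnegative measure $\nu$ on the unit ball with mass $|\nu|>0$, define

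$$
\psi_\nu(y)=\min_{a\in\mathbb R}\Big\{a+\tfrac12\int(\varphi_x(y)-a)_+^2\,d\nu(x)\Big\},\qquad
\Phi_\nu(Y)=\sum_j\psi_\nu(y_j)-\tfrac12\kappa^2N|\nu|.
$$

Let $a_\nu(y)$ be the minimizer and put $B^\nu_x(y)=(\varphi_x(y)-a_\nu(y))_+$. Then $\int B_x^\nu(y)\,d\nu=1$.

We use the standard identity [14]

$$
\kappa\sqrt N\|z_i\|_2=\min_{\nu_i\ge0}\Big\{\frac{\kappa^2N\nu_i}2+\frac{\|z_i\|_2^2}{2\nu_i}\Big\}.
$$

Dualizing the constraint on each column shows that the value of (1) is $\frac12\sum_j|y_j|^2-\Phi(Y)$, where $\Phi=\max_\nu\Phi_\nu$ over measures on $\mathbb X$. The function $\Phi_\nu(Y)$ is concave in $\nu$ and convex in $Y$, so $\Phi$ is convex.

Solutions correspond through $\nu_i=\|z_i\|_2/(\kappa\sqrt N)$ and $z_{ij}=\nu_iB^\nu_{x_i}(y_j)$. The representatives are thus the atoms of a maximizer $\hat\nu$, and

$$
\sum_jB^{\hat\nu}_x(y_j)^2=\kappa^2N\qquad\text{for all }x\in\operatorname{supp}\hat\nu. \tag{2}
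$$

## 3 Theoretical Analysis

Constants may depend on the fixed numbers in Assumption 1, and on $\varepsilon$ and $\beta$ where these appear. They never depend on $M$ or $N$. All proofs are in the Appendix.

### 3.1 Sparsity Guarantees

Our first result holds for every instance of the model.

**Theorem 1.** *Under Assumption 1, the solution of (1) is almost surely unique. With probability at least $1-C/N$,*

$$
K\le N^{2n/(3n+2)}(\log N)^C.
$$

For the sharp exponent we set aside instances in which there is almost nothing to select.

**Definition 1.** An instance is *$\beta$-trivial* if assigning all targets to some single source gives an objective value within $\beta N$ of the optimum of (1).

**Theorem 2.** *Suppose that Assumption 1 holds, and fix $\varepsilon,\beta>0$. With probability at least $1-C/N$, either the instance is $\beta$-trivial or*

$$
K\le N^{\frac n{2n+1}+\varepsilon}.
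$$

In particular, on nontrivial instances DS3 selects $o(\sqrt N)$ representatives in every fixed dimension.

### 3.2 Sharpness

**Theorem 3.** *Let $n\ge2$ be an integer, let $d=n+1$, and let all $\theta_j=0$. Let $\mathbb X$ be a finite subset of the unit sphere $\mathbb S^n$ that comes within $1/N$ of every point of the sphere. For all fixed $\kappa,\sigma>0$ there is $\beta>0$ such that, with probability tending to one, the instance is not $\beta$-trivial and*

$$
K\ge N^{\frac n{2n+1}}(\log N)^{-C}.
$$

*Hence $\log K/\log N\to n/(2n+1)$ in probability.*

**Remark 2.** This growth is caused by the relaxation. If $Z$ is required to be binary, merging a group of size $q$ into the largest group saves at least $(2-\sqrt2)\kappa\sqrt{Nq}$ in penalty. With high probability it adds only $O(q\log N)$ in encoding cost. The best binary solution therefore has $O(\log^2N)$ representatives.

### 3.3 Outline of the Proofs

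Each representative, however small its weight, adds curvature to $\Phi$. A map built from $\nabla\Phi$ therefore expands volume by a factor that is nearly exponential in $K$. If $\hat\nu$ has an accurate sparse approximation, we can make this map nearly preserve the density of the data. Conservation of probability then bounds $K$. Approximations that always exist give Theorem 1.

For Theorem 2 we show that much better approximations exist. Otherwise $\hat\nu$ has mass in many separated cubes. Redistributing this mass gives many nearly optimal measures, and an energy estimate for a wave equation shows that they fit the data differently. A second change of variables shows that this is unlikely.

Theorem 3 follows because $\hat\nu$ approximates the uniform measure on the sphere more accurately than any measure with few atoms can.

## 4 Conclusion

We bounded the number of representatives selected by the $\ell_{1,2}$ DS3 program with squared Euclidean dissimilarities on noisy targets in fixed dimension. On nontrivial instances, the worst-case exponent is $n/(2n+1)$ for each integer $n\ge2$. Our results do not cover $p=\infty$ or sources that coincide with the noisy targets. For $\beta$-trivial instances we prove only Theorem 1.

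## Appendix: Proofs of Theoretical Results

### A. Preliminaries

Throughout, $N$ is large, and $A\lesssim B$ means $A\le C(\log N)^CB$. Let $R=\log N$ and $\Omega=\{|y|\le R\}$. For functions, $\|\cdot\|$ is the $L^2(\Omega)$ norm. For matrices, $|\cdot|$ is the operator norm. We write $f_j$ for the density of $y_j$ and $f=\prod_jf_j$.

We work on the event

$$
\max_j|y_j|\le R-4,\qquad \sum_j|y_j|^2\le CN, \tag{3}
$$

which has probability at least $1-1/N$. Since $\sum_i\|z_i\|_2\ge\sqrt N$, we have $|\hat\nu|\ge1/\kappa$. Comparison with a single representative gives $|\hat\nu|\le C_1$. Let $\mathcal M$ be the set of measures on the unit ball with mass in $[1/(2\kappa),2C_1]$.

For $\nu\in\mathcal M$, let $A_\nu(y)=\{x:\varphi_x(y)>a_\nu(y)\}$, and let $\bar x_\nu(y)$ be the mean of $\nu$ on this set. Define

$$
h_\nu=\nabla\psi_\nu=\int xB^\nu_x\,d\nu,\qquad
\chi_\nu=\int_{A_\nu}(x-\bar x_\nu)(x-\bar x_\nu)^\top d\nu,\qquad
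\alpha_\nu=\tfrac12|y|^2-a_\nu .
$$

Then $B_x^\nu=(\alpha_\nu-|x-y|^2/2)_+$, $|h_\nu|\le1$ and $0\preceq\chi_\nu\preceq|\nu|I$. The function $a_\nu$ is 1-Lipschitz. It is convex, because its epigraph is $\{(y,a):\int(\varphi_x(y)-a)_+d\nu\le1\}$. For finitely supported $\nu$, differentiation gives $\nabla a_\nu=\bar x_\nu$ and $\nabla h_\nu=\chi_\nu$ almost everywhere.

**Lemma 1.** *Let $\nu,\tilde\nu\in\mathcal M$ and $\xi=\tilde\nu-\nu$. At a point $y$, put*

$$
V=(V_0,V_1)=\int B_x^\nu\,(1,x)\,d\xi,\qquad D=\psi_\nu+\tfrac12\int(B_x^\nu)^2d\xi-\psi_{\tilde\nu}.
$$

*Then $D\ge cV_0^2$ and $|h_{\tilde\nu}-h_\nu|\le2|V|$. If $y\in\Omega$ and $|V_0|\le\frac12$, then also $|a_{\tilde\nu}-a_\nu|\lesssim|V_0|$ and $D\lesssim V_0^2$.*

*Proof.* Let $q(a)=a+\frac12\int(\varphi_x-a)_+^2d\tilde\nu$. Then $D=q(a_\nu)-\min q$, $q'(a_\nu)=-V_0$, and $q''(a)=\tilde\nu\{\varphi_x>a\}\le2C_1$. This gives $D\ge cV_0^2$.

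If $|V_0|\le\frac12$, then $\int(\varphi_x-a)_+d\tilde\nu\ge\frac12$ for $a$ between $a_\nu$ and $a_{\tilde\nu}$. Since $\varphi_x(y)$ varies by at most $2|y|+1$ over the unit ball, $q''\ge c/(1+|y|)$ there. This gives the last two claims.

Finally,

$$
h_{\tilde\nu}-h_\nu=V_1+\int x\,(B_x^{\tilde\nu}-B_x^\nu)\,d\tilde\nu, \tag{4}
$$

and $B_x^{\tilde\nu}-B_x^\nu$ has constant sign and $\tilde\nu$-integral $-V_0$. ∎

If $\nu$ is a maximizer and $\xi$ lives on its support, then (2) gives

$$
\Phi(Y)-\Phi_{\nu+\xi}(Y)=\sum_jD(y_j). \tag{5}
$$

**Lemma 2.** *Let $\nu\in\mathcal M$ and $|x|\le1$.*

*(a) We have $\frac12|y-\bar x_\nu(y)|^2\le\alpha_\nu(y)-1/|\nu|$. Hence $x\in A_\nu(y)$ whenever $|x-\bar x_\nu(y)|<1/(|\nu|(1+|y|))$.*

*(b) The set $\{y\in\Omega:|\varphi_x(y)-a_\nu(y)|\le t\}$ has volume $\lesssim t$.*

*Proof.* The mean of $B^\nu_x$ over $A_\nu$ is $1/\nu(A_\nu)\ge1/|\nu|$. Part (a) follows from Jensen's inequality and the fact that $\varphi_x(y)$ is $(1+|y|)$-Lipschitz in $x$.

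For (b), we may assume $t\le1/(2|\nu|)$. The function $\varphi_x-a_\nu$ is concave in $y$. At $y=x$ it is at least $1/|\nu|$, because $x'=x$ maximizes $\varphi_{x'}(x)$. On a ray from $x$, once the function has dropped to $t$ inside $\Omega$, its slope is at most $-c/R$. Each ray therefore meets the set in length at most $CRt$. ∎

**Rounding.** Fix a maximal $N^{-20}$-separated subset of $\mathbb X$. Let $\mathcal M_s$ consist of the measures in $\mathcal M$ with at most $s$ atoms, all in this subset, and with weights in $N^{-20}\mathbb Z$. Then $|\mathcal M_s|\le e^{Cs\log N}$.

A measure on $\mathbb X$ with $s\le N$ atoms and mass in $[1/\kappa,C_1]$ has a *rounding* in $\mathcal M_s$, obtained by moving each atom and each weight by at most $N^{-20}$. By Lemma 1, this changes $a_\nu,\psi_\nu,h_\nu$ by at most $N^{-18}$ on $\Omega$.

We now apply Lemma 2(b), the Chernoff bound, and a union bound over the sets $\mathcal M_s$ and polynomial grids for $x$ and $t$. With probability at least $1-1/N$,

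$$
\#\{j:y_j\in\Omega,\ |\varphi_x(y_j)-a_\nu(y_j)|\le t\}\lesssim Nt+s \tag{6}
$$

for all $1\le s\le N$, $\nu\in\mathcal M_s$, $|x|\le1$ and $t>0$. We assume this from now on.

Symbols with no measure indicated refer to $\hat\nu$. For a signed measure $\xi$, put

$$
B\xi=\int B_x\,d\xi,\qquad J\xi=\int B_x\,(x-\bar x)\,d\xi.
$$

### B. Representatives Create Curvature

**Lemma 3.** *For almost every $Y$, the maximizer $\hat\nu$ is unique and $K\le N$. For almost every $Y$ satisfying (3), the Alexandrov Hessian obeys*

$$
\nabla^2\Phi(Y)\succeq\operatorname{diag}\big(\chi(y_j)\big)_j+G,
$$

*where $G\succeq0$ and $K\lesssim1+\log\det(I+cG)$ for each fixed $c>0$.*

*Proof.* Let $Y$ be a point at which $\Phi$ is twice differentiable.

*Uniqueness.* For every maximizer $\nu$, the function $\Phi_\nu$ touches $\Phi$ from below at $Y$. Hence $h_\nu(y_j)=\nabla_j\Phi(Y)$. Consider the $N\times K$ matrix $\mathsf B=(B^\nu_{x_i}(y_j))$, whose columns are indexed by the support of $\nu$.

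If $\mathsf Bv=0$, then for small $t$ the measure $\nu+tv$ has the same thresholds at all $y_j$. By (2) it is again a maximizer. Comparing the values of $h$ gives $\sum_iv_ix_iB^\nu_{x_i}(y_j)=0$. So $\ker\mathsf B$ is closed under multiplication by the coordinates of $x_i$, and hence by polynomials. The $x_i$ are distinct, so a nonzero kernel would contain a coordinate vector. This contradicts (2).

Thus $\mathsf B$ is injective and $K\le N$. Applying (5) and Lemma 1 at the midpoint of two maximizers shows that they coincide.

*The Hessian.* Restrict column $j$ of $Z$ to the set $I_j$ of its currently positive entries. For $(\nu,y)$ near $(\hat\nu,y_j)$, this replaces $\psi_\nu(y)$ by the smooth minorant

$$
\min_a\Big\{a+\tfrac12\sum_{i\in I_j}\nu_i(\varphi_{x_i}(y)-a)^2\Big\},
$$

with equality at $(\hat\nu,y_j)$. Put $s_j=\hat\nu(A(y_j))$, which satisfies $s_j\gtrsim1$ by the proof of Lemma 1. The second derivatives of the minorant are

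$$
\partial^2_{yy}=\chi(y_j),\qquad \partial^2_{y\nu_i}=\mathsf B_{ji}(x_i-\bar x(y_j)),\qquad \partial^2_{\nu_i\nu_l}=-\mathsf B_{ji}\mathsf B_{jl}/s_j.
$$

Let $\mathsf J$ be the $Nd\times K$ matrix of mixed derivatives and let $W_{ji}=\mathsf B_{ji}/\sqrt{s_j}$. The first derivative in $\nu$ of the full objective vanishes by (2). Maximizing its second-order expansion over changes of $\nu$ gives the asserted inequality with $G=\mathsf J(W^\top W)^{-1}\mathsf J^\top$.

*The determinant.* By Lemma 2(a), there is $\rho\gtrsim1$, with $\rho\le1$, such that every source within $2\rho$ of $\bar x(y_j)$ lies in $A(y_j)$. Choose $K'\gtrsim K$ atoms within $\rho/\sqrt{8d}$ of a point $x_0$ of the unit ball, and keep only their columns. By the min–max principle, this can only lower the ordered generalized eigenvalues of $(\mathsf J^\top\mathsf J,W^\top W)$. We may assume $K'\ge2(d+2)$.

Write $W=O\Xi$, where $O$ has orthonormal columns and $\Xi$ is invertible. If $|\bar x(y_j)-x_0|\le\rho$, then row $j$ of $W$, as a function of $x_i$, lies in the span of $1$, $x$ and $|x|^2$. These rows of $O$ form a matrix of rank at most $d+2$ and norm at most one. Their squared norms therefore sum to at most $d+2$.

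It follows that, for some coordinate $e$, the matrix $\bar X=\operatorname{diag}((\bar x(y_j)-x_0)_e)$ satisfies

$$
\|\bar XO\|_F^2\ge\rho^2K'/(2d). \tag{7}
$$

Let $X=\operatorname{diag}((x_i-x_0)_e)$ and define

$$
T=\Xi X\Xi^{-1},\qquad S=O^\top\bar XO,\qquad E=(WX-\bar XW)\Xi^{-1}=OT-\bar XO.
$$

Let $\sigma_i$ be the singular values of $E$, and put $\mathcal L=\sum_i\log(1+\sigma_i)$. The matrix $(I-OO^\top)\bar XO=-(I-OO^\top)E$ has norm at most 2. Its squared Frobenius norm is thus at most $\sum_i\min(\sigma_i,2)^2\le4\mathcal L$.

The matrix $S$ is symmetric, $|S|\le2$, and $T-S=O^\top E$. For $z=\pm3$ we therefore have $|\det(zI-T)|\le e^{\mathcal L}|\det(zI-S)|$. Since $T$ is similar to $X$, multiplying the two inequalities gives

$$
\det(I-X^2/9)\le e^{2\mathcal L}\det(I-S^2/9).
$$

Taking logarithms yields $\|S\|_F^2\le18\mathcal L+2\|X\|_F^2\le18\mathcal L+\rho^2K'/(4d)$. Together with (7), this gives $\mathcal L\ge\rho^2K'/(88d)$.

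Singular values below $\rho^2/(176d)$ contribute at most half of $\mathcal L$. For the others, $\log(1+c\min_js_j\,\sigma_i^2)\gtrsim\log(1+\sigma_i)$. The ordered eigenvalues of $G$ dominate the numbers $\min_js_j\,\sigma_i^2$, and the claim follows. ∎

### C. Sparse Approximation and the First Bound

Consider the dyadic subcubes $Q$ of $[-2,2)^d$, with side lengths $\ell(Q)$. Call $Q$ *$\zeta$-heavy* if $\hat\nu(Q)^2\ell(Q)^3>\zeta^2$. The heavy cubes form a finite tree, whose size we denote by $S(\zeta)$.

We say that $\hat\nu$ *has resolution $(k,w)$* if $S(\zeta)\le k$ for $\zeta=w^{3/2}/k$. At side length $\ell$ there are at most $C\min(\ell^{-n},\ell^{3/2}/\zeta)$ heavy cubes. Summing gives $S(\zeta)\le C\zeta^{-2n/(2n+3)}$. Hence, for a constant $C_2\ge1$,

$$
\hat\nu\text{ has resolution }(k,\,C_2k^{-1/n})\text{ for every }k. \tag{8}
$$

Below we always have $N^{1/3}\le k\le N^{2/3}$ and $k/N\le w\le C_2k^{-1/n}$. We put

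$$
\eta=w/\sqrt k,\qquad \Delta=w^3/k=k\zeta^2 .
$$

Suppose that $\hat\nu$ has resolution $(k,w)$. The *leaves* are the non-heavy children of heavy cubes. They partition $[-2,2)^d$, and there are at most $2^dk$ of them. For a leaf $P$, let $v_P=\hat\nu(P)\min(\hat\nu(P),1/k)$. Then

$$
\sum_Pv_P\,\ell(P)^i\le Cw^i/k\qquad(i=0,1,2,3). \tag{9}
$$

The cases $i=0,3$ are immediate, and Hölder's inequality gives the others.

A random signed measure $\xi$ on $\operatorname{supp}\hat\nu$ is *admissible* if, for every function $g$ and all polynomials $q_P$ of degree at most three,

$$
\mathbb E\exp\Big(\int g\,d\xi\Big)\le\exp\Big(C\sum_Pv_P\sup_{P\cap\operatorname{supp}\hat\nu}|g-q_P|^2\Big).
$$

Such a $\xi$ has total mass zero.

**Random moment matching.** Write $\hat\nu$ as a sum of pieces, each lying in one leaf and having mass at most $1/k$. A total of $O(k)$ pieces suffices. For each piece, consider the polytope of nonnegative measures on its support with the same moments up to degree three. Its vertices have at most $D_3=\binom{d+3}3$ atoms.

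Replace each piece, independently, by a random vertex whose expectation is that piece. By Hoeffding's lemma, the resulting measure $\hat\nu+\xi$ has admissible $\xi$.

**Lemma 4.** *Let $\hat\nu$ have resolution $(k,w)$ and let $\xi$ be admissible. With probability at least $9/10$ over $\xi$, the following holds. If $\hat\nu+\xi\ge0$, then its rounding $\pi$ satisfies:*

*(a) $\sup_\Omega(|a_\pi-a|+|h_\pi-h|)\lesssim\eta$.*

*(b) $\|h_\pi-h\|^2\lesssim\Delta$ and $\|h_\pi-h-J\xi\|^2\lesssim\Delta/\sqrt k$.*

*(c) $|\chi_\pi-\chi|\le U+F$ on $\Omega$, where $U\ge0$, $0\le F\le C$, and*

$$
\sup_\Omega U\lesssim k^{-1/2},\qquad\|U\|^2\lesssim w/k,\qquad\int_\Omega F\lesssim\eta,\qquad\sum_jF(y_j)\lesssim N\eta+k.
$$

*(d) $\Phi(Y)-\Phi_\pi(Y)\lesssim N\Delta$.*

*In particular, some $\nu'\in\mathcal M_{Ck}$ satisfies (a)–(d). For $\xi=0$, part (c) holds with $U=N^{-17}$.*

*Proof.* Let $V=\int B_x(1,x)\,d\xi$ and $U_0=\int_{A(y)}(1,x)(1,x)^\top d\xi$. Say that a leaf is *cut* at $y$ if it contains atoms of $\hat\nu$ both inside and outside $A(y)$.

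On an uncut leaf, both integrands are polynomials of degree at most three. On a cut leaf, $|\varphi_x(y)-a(y)|\lesssim\ell(P)$. The entries of $V(y)$ and $U_0(y)$ are therefore sub-Gaussian, with variance proxies $\lesssim\sum_{P\text{ cut}}v_P\ell(P)^2$ and $\lesssim\sum_{P\text{ cut}}v_P$, respectively.

For $V$ we take a union bound over a fine grid. For $U_0$ we take one over the $N^{O(1)}$ subsets that balls cut from $\operatorname{supp}\hat\nu$. Also, by Lemma 2(b), a leaf is cut on a set of volume $\lesssim\ell(P)$. With (9) and Markov's inequality, we obtain

$$
\sup_\Omega|V|\lesssim\eta,\qquad\sup_\Omega|U_0|\lesssim k^{-1/2},\qquad\|V\|^2\lesssim\Delta,\qquad\|U_0\|^2\lesssim w/k.
$$

Lemma 1 now gives (a) and the first half of (b).

Applying (a) to random moment matching gives a measure in $\mathcal M_{Ck}$ whose threshold is within $\lesssim\eta$ of $a$. By (6),

$$
\#\{j:|\varphi_x(y_j)-a(y_j)|\le t\}\lesssim N(t+\eta)+k. \tag{10}
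$$

Since $k\le Nw$, it follows that

$$
\mathbb E\sum_j|V(y_j)|^2\lesssim\sum_Pv_P\ell(P)^2\,(N\ell(P)+Nw)\lesssim N\Delta .
$$

With (5) and Lemma 1, this gives (d).

Let $F_0(y)=(2\hat\nu+\xi)\{x:|\varphi_x(y)-a(y)|\le\eta'\}$, where $\eta'\lesssim\eta$ is twice the bound in (a). An atom can enter or leave the active set, before or after rounding, only if it is counted in $F_0$. For a unit vector $u$,

$$
u^\top\chi_\nu u=\min_{|t|\le1}\int_{A_\nu}(\langle u,x\rangle-t)^2d\nu.
$$

Hence $|\chi_\pi-\chi|\le C(|U_0|+F_0)+N^{-17}$. Part (c) follows from Lemma 2(b) and (10).

Finally, put $\tilde\nu=\hat\nu+\xi$. By (4),

$$
h_{\tilde\nu}-h-J\xi=\int(x-\bar x)(B_x^{\tilde\nu}-B_x)\,d\tilde\nu.
$$

Outside the atoms counted in $F_0$, we have $B_x^{\tilde\nu}-B_x=(a-a_{\tilde\nu})1_A(x)$. Since $\int_A(x-\bar x)\,d\hat\nu=0$, the integral has size $\lesssim\eta(|U_0|+F_0)$. Its squared norm is $\lesssim\eta^2(w/k+\eta)\lesssim\Delta/\sqrt k$. ∎

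Next we bound the loss of probability caused by moving the data. For a Lipschitz field $u$ with $|\nabla u|\le\frac14$, put

$$
L_j[u](y)=\log\frac{f_j(y+u(y))}{f_j(y)}+\log\det(I+\nabla u(y)).
$$

**Lemma 5.** *Consider at most $e^p$ such fields, with $|u|\le C$ everywhere and $|u|\le1/R$ on $\Omega$. Let $\bar L_j$ be $L_j$ clipped to $[-b,b]$ on $\Omega$, and zero elsewhere. Suppose that $\int_\Omega(\bar L_j^2+|L_j-\bar L_j|)\le v$ for all $j$ and all the fields. Then, with probability at least $1-e^{-p}$, every field satisfies*

$$
\sum_j\bar L_j(y_j)\ge-C\big(1+Nv+\sqrt{pNv}+pb\big).
$$

*Proof.* The map $y\mapsto y+u(y)$ is a bi-Lipschitz bijection, so $\mathbb Ee^{L_j}=1$. The complement of $\Omega$ contributes at most $1/N$ to this expectation. On $\Omega$ we have $|L_j|\le C$, so

$$
e^{L_j}\le1+\bar L_j+C(\bar L_j^2+|L_j-\bar L_j|).
$$

Hence $\mathbb E\bar L_j\ge-Cv-1/N$. Bernstein's inequality and a union bound finish the proof. ∎

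**Lemma 6.** *Fix $(k,w)$ with $w\le Ck^{3/2}/N$. With probability at least $1-C/N$, if $\hat\nu$ has resolution $(k,w)$, then $K\lesssim k$.*

*Proof.* Let $\tau_0=1/(8C_1)$. For fixed $\nu'\in\mathcal M_{Ck}$, the function

$$
\Psi(Y)=\tfrac12|Y|^2+\tau_0\Phi(Y)-\tau_0\sum_j\psi_{\nu'}(y_j)
$$

is convex. For any finite convex $\Psi$ and nonnegative $f$, one has $\int f(\nabla\Psi)\det\nabla^2\Psi\le\int f$, with the Hessian in the sense of Alexandrov [17, Section 4]. By Markov's inequality and a union bound, with probability at least $1-1/N$ every $\nu'$ satisfies

$$
\log\frac{f(\nabla\Psi(Y))}{f(Y)}+\log\det\nabla^2\Psi(Y)\le Ck\log N.
$$

The blocks $I+\tau_0(\chi-\chi_{\nu'})(y_j)$ lie between $\frac34I$ and $\frac54I$. Lemma 3 therefore gives

$$
\log\det(I+\tau_0G/2)+\sum_jL_j[\tau_0(h-h_{\nu'})](y_j)\le Ck\log N, \tag{11}
$$

where the derivative of each $h_\nu$ is read as $\chi_\nu$.

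Take $\nu'$ from Lemma 4, and let $\nu^\circ\in\mathcal M_K$ be the rounding of $\hat\nu$. Note that $N\eta\le Ck$. By Lemma 4(c) with $\xi=0$, replacing $h$ by $h_{\nu^\circ}$ changes the sum in (11) by $\lesssim k$.

For the field $\tau_0(h_{\nu^\circ}-h_{\nu'})$ we have $|L_j|\lesssim\eta+U+F$ on $\Omega$, with $U$ and $F$ as in Lemma 4(c). For a suitable $b\lesssim k^{-1/2}$, it follows that $|L_j-\bar L_j|\lesssim F$. So clipping also changes the sum by $\lesssim k$, and the hypothesis of Lemma 5 holds with $v\lesssim k/N$.

For each $s\le N$, apply Lemma 5 to all pairs in $\mathcal M_s\times\mathcal M_{Ck}$ that satisfy this hypothesis. Taking $s=K$ and using (11) and Lemma 3, we get

$$
K\lesssim k+\sqrt{(K+k)k}+(K+k)/\sqrt k .
$$

This implies $K\lesssim k$. ∎

**Proof of Theorem 1.** Uniqueness is part of Lemma 3. Take $k=N^{2n/(3n+2)}$ and $w=C_2k^{-1/n}=C_2k^{3/2}/N$, and combine (8) with Lemma 6. ∎

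### D. Improving the Resolution

Call $\hat\nu$ *spread* if $\int|x-x_0|\,d\hat\nu\ge c_1$ for all $x_0$. We first check that this holds, with $c_1=c\beta$, when the instance is not $\beta$-trivial.

If it fails at $x_0$, the atom $x_*$ nearest to $x_0$ satisfies $\int|x-x_*|\,d\hat\nu\le2c_1$. Moving all assignments to $x_*$ does not increase the penalty. By Cauchy–Schwarz and (3), it increases the encoding cost by at most

$$
\sum_i|x_i-x_*|\sum_jz_{ij}(1+|y_j|)\le CN\int|x-x_*|\,d\hat\nu\le2Cc_1N.
$$

For small $c$, the instance is then $\beta$-trivial.

**Lemma 7.** *There are constants $R_1,\epsilon_0,c>0$ with the following property. Let $\hat\nu$ be spread. Let $\xi=\sum_iv_i\delta_{x_i}$ annihilate polynomials of degree at most two. Suppose that the sources $x_i$ are $\ell$-separated and lie within $\epsilon_0$ of a point $x_0$ of the unit ball. Then*

$$
\|B\xi\|_*^2+\|J\xi\|_*^2\ge c\,\ell^3|v|^2,
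$$

*where $\|\cdot\|_*$ is the $L^2$ norm on $\{|y|\le R_1\}$.*

*Proof.* Some signed coordinate vector $e$ satisfies $\int\langle x-x_0,e\rangle_+d\hat\nu\ge c_1/(2d)$. Along the ray $y=x_0+te$, the quantity $\int(\varphi_x-\varphi_{x_0})_+d\hat\nu$ starts at zero and is at least $tc_1/(2d)-2C_1$. It therefore equals one at some $y_0$ with $|y_0|\le R_1-2$, for a constant $R_1$. At this point $\alpha_{\hat\nu}(y_0)=|x_0-y_0|^2/2$.

*An energy estimate.* Define

$$
u(y,\alpha)=\tfrac12\int\big(\alpha-\tfrac12|x-y|^2\big)_+^2\,d\xi(x).
$$

This function has a locally Lipschitz gradient. Direct differentiation gives, almost everywhere, the wave equation

$$
2\alpha u_{\alpha\alpha}-\operatorname{div}\nabla u=(d+2)u_\alpha,
$$

where $\nabla$ acts on $y$. Consequently,

$$
\partial_\alpha\big(\alpha u_\alpha^2+\tfrac12|\nabla u|^2\big)-\operatorname{div}(u_\alpha\nabla u)=(d+3)u_\alpha^2 .
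$$

Substitute $\alpha=\alpha_{\hat\nu}(y)+t$ and recall that $\nabla\alpha_{\hat\nu}=y-\bar x$. In the variables $(y,t)$, the identity becomes

$$
\partial_t\mathcal F-\operatorname{div}_y\mathcal G=(d+3)u_\alpha^2,
$$

where $\mathcal G=u_\alpha\nabla u$ and

$$
\mathcal F=\big(\alpha-\tfrac12|y-\bar x|^2\big)u_\alpha^2+\tfrac12\big|\nabla u+u_\alpha(y-\bar x)\big|^2 .
$$

By Lemma 2(a), the first coefficient is at least $1/(2C_1)$ when $|t|\le1/(2C_1)$. For such $t$ and $|y|\le R_1$, we thus have $|\mathcal G|+u_\alpha^2\le C\mathcal F$. At $t=0$ we have $\mathcal F\le C(B\xi)^2+|J\xi|^2$.

Integrate $\mathcal F$ over the shrinking balls $\{|y|\le R_1-C|t|\}$. The shrinking absorbs the boundary flux. Gronwall's inequality then gives, for a constant $t_0>0$,

$$
\int_{|t|\le t_0}\int_{|y|\le R_1-1}u_\alpha^2\,dy\,dt\le C\big(\|B\xi\|_*^2+\|J\xi\|_*^2\big). \tag{12}
$$

*A lower bound for the left side.* If $\epsilon_0$ is small and $|y-y_0|\le\epsilon_0$, all the values $|x_i-y|^2/2$ lie within $t_0$ of $\alpha_{\hat\nu}(y)$. By the moment condition, $u_\alpha(y,\cdot)$ vanishes outside this window. Its second derivative is $\sum_iv_i\delta_{|x_i-y|^2/2}$. By Plancherel's theorem, the left side of (12) is at least

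$$
\frac1{2\pi}\int_{\mathbb R}\omega^{-4}\int_{|y-y_0|\le\epsilon_0}\Big|\sum_iv_ie^{-\mathrm i\omega|x_i|^2/2}e^{\mathrm i\omega\langle x_i,y\rangle}\Big|^2dy\,d\omega.
$$

The multivariate Ingham inequality [18, Chapter 8] states that, on a fixed ball, the squared $L^2$ norm of an exponential sum is at least a constant times the sum of the squared moduli of its coefficients, provided that the frequencies are separated by a sufficiently large constant. The inner integral is therefore at least $c|v|^2$ for $\omega\ge C/\ell$. Integrating over these $\omega$ proves the lemma. ∎

Fix $0<\delta\le1/(200d)$, and put $\Lambda=N^\delta$ and $\epsilon_1=N^{-\delta^3}$. The next lemma removes the term $B\xi$, at the price of a constant fraction of the dimensions.

**Lemma 8.** *Let $\hat\nu$ be spread. Take $r\le N$ sources that lie within $\epsilon_1$ of a point $x_0$ of the unit ball and are $\ell$-separated, with $\ell\ge1/N$. Identify $\mathbb R^r$ with the signed measures on them. Let $\mathcal V\subset\mathbb R^r$ be a subspace that annihilates polynomials of degree at most two. Then $\mathcal V$ has a subspace $\mathcal W$ with $\dim\mathcal W\ge cr-\operatorname{codim}\mathcal V$ on which $\|Jv\|_*\ge c\,\ell^{3/2}|v|$.*

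*Proof.* Let $\vartheta=c_3\ell^{3/2}$. Diagonalize the form $\|Jv\|_*^2$ on $\mathcal V$, and write $\mathcal V=\mathcal U\oplus\mathcal W$, where $\mathcal U$ collects the eigenvalues at most $\vartheta^2$. Let $q=\lceil4/\delta^3\rceil$. It suffices to prove that $\mathcal U$ has codimension at least $r/q^d$ in $\mathbb R^r$.

Otherwise, counting linear conditions gives $v\ne0$ with $(x-x_0)^\iota v\in\mathcal U$ for all multi-indices $|\iota|<q$. Put $b_i=\max_{|\iota|=i}\|B((x-x_0)^\iota v)\|_*$.

If $v'\in\mathcal V$ and $Bv'(y)\ne0$, then one of the $r$ sources lies outside $A(y)$. For $|y|\le R_1$, Lemma 2(a) then gives $|\bar x(y)-x_0|\ge c$. The identity

$$
(\bar x-x_0)\,Bv'=B((x-x_0)v')-Jv'
$$

now yields $b_i\le C(b_{i+1}+\vartheta|v|)$ for $i<q$. Also $b_q\le C\epsilon_1^q\sqrt r\,|v|\le CN^{-3}|v|$. Hence

$$
\|Bv\|_*+\|Jv\|_*\le C(\vartheta+N^{-3})|v|,
$$

with $C$ independent of $c_3$. For small $c_3$ this contradicts Lemma 7. ∎

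Let $\gamma=n/(2n+1)$. The next lemma is the main step.

**Lemma 9.** *Fix $k\in[N^\gamma\Lambda^{21},N^\gamma\Lambda^{22}]$ and $w\in[k^{3/2}/N,\,C_2k^{-1/n}]$, and let $\zeta=w^{3/2}/k$. With probability at least $1-C/N$, if $\hat\nu$ is spread and $S(\zeta)\le k$, then $S(\zeta/\Lambda)\le\Lambda^{\delta/3}k$.*

*Proof.* Call $Y$ *bad* if it violates the implication. Put $r=\lceil k\log N\rceil$, and note that $\sqrt k\ge\Lambda^{33}$.

Let $\mu$ be the measure with density $N^{-1}\sum_jf_j$ on $\{|y|\le R-4\}$. This density is bounded above, and is bounded below on $\{|y|\le R_1\}$. Define

$$
\operatorname{dist}(\pi,\pi')=\|h_\pi-h_{\pi'}\|_{L^2(\mu)}.
$$

For $\nu'\in\mathcal M_{Ck}$, let $\mathcal C(\nu')$ consist of the $\pi\in\mathcal M_{Cr}$ for which $g_\pi=h_\pi-h_{\nu'}$ satisfies, on $\Omega$,

$$
\sup|g_\pi|\lesssim\eta,\qquad\|g_\pi\|^2\lesssim\Delta,\qquad|\nabla g_\pi|\le U+F\ \text{ a.e.}, \tag{13}
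$$

for some $U,F\ge0$ with $\|U\|^2\lesssim w/k$ and $\int_\Omega F\lesssim\eta$. Call $\pi$ *nearly optimal for $Y$* if $\Phi(Y)-\Phi_\pi(Y)\lesssim N\Delta$. In both definitions, the implied factors are fixed as those supplied by Lemma 4. The classes $\mathcal C(\nu')$ are finite and deterministic.

*Step 1: A bad instance has many different nearly optimal measures.*

Let $Y$ be bad. The $(\zeta/\Lambda)$-heavy cubes occupy $O(\log N)$ levels. Discard the at most $k$ that are $\zeta$-heavy. Now pigeonhole by level, by parity class and by location. Since $\Lambda^{\delta/3}$ exceeds $\epsilon_1^{-d}$ by a power of $N$, we obtain $r$ cubes $Q$ with these properties:

- They have a common side $\ell\le4k^{-1/d}$ and are mutually $\ell$-separated.
- They lie within $\epsilon_1$ of one point of the unit ball.
- Each is contained in a leaf and has $\hat\nu(Q)>m:=\zeta/(\Lambda\ell^{3/2})$.

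Since $rm\le C_1$, we have $m\le1/k$. Hence $\ell\ge w/\Lambda\ge1/N$.

Apply random moment matching, with the measures $m\hat\nu|_Q/\hat\nu(Q)$ among the pieces. The result $\hat\nu+\xi_0$ has $O(r)$ atoms. Each $Q$ contains one of them, say $x_Q$, of mass at least $m/D_3$.

Let $\mathcal V$ consist of the signed measures on the points $x_Q$ whose restriction to each leaf annihilates polynomials of degree at most three. Its codimension is $O(k)$, so Lemma 8 gives a subspace $\mathcal W$ of dimension at least $cr$. Let $\Gamma$ be a standard Gaussian vector in $\mathcal W$, and set

$$
\xi_1=\frac m{D_3\log N}\sum_Q\Gamma_Q\,\delta_{x_Q}.
$$

Since $\sum_{Q\subset P}m^2\le v_P$, the sum $\xi_0+\xi_1$ is admissible. Moreover $\hat\nu+\xi_0+\xi_1\ge0$ with probability $1-o(1)$.

Let $\tilde\pi$ be the rounding of this measure. Call the outcome a *success* if the measure is nonnegative and the conclusions of Lemma 4 hold. This has probability at least $\frac12$. Fix $\nu'=\nu'(Y)$ from Lemma 4. On success, $\tilde\pi$ belongs to $\mathcal C(\nu')$ and is nearly optimal for $Y$.

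For every fixed $\pi$, we claim that

$$
\Pr\big(\text{success and }\operatorname{dist}(\tilde\pi,\pi)\le\sqrt\Delta\,\Lambda^{-2}\big)\le\Lambda^{-cr}. \tag{14}
$$

Condition on $\xi_0$. By Lemma 4(b), the event forces $J\xi_1$ to lie within $\lesssim\sqrt\Delta\Lambda^{-2}$ of a fixed function in the norm $\|\cdot\|_*$. By Lemma 8, this confines $\Gamma$ to a ball of radius

$$
\lesssim\frac{\sqrt\Delta\,\Lambda^{-2}}{m\ell^{3/2}}=\frac{\sqrt k}\Lambda.
$$

A ball of radius $t$ in dimension $r'$ has Gaussian measure at most $(Ct/\sqrt{r'})^{r'}$. This proves (14).

*Step 2: Each measure defines a small displacement of the data.*

Fix $\nu'$ and put $\omega=w\Lambda^{-13}$ and $\tau=\Lambda^7$. Let $\pi\in\mathcal C(\nu')$, and let $e$ be any Lipschitz field with $|e|\le\omega$ and $|\nabla e|\le\frac12$. By (13), for almost every $|y|\le R-3$,

$$
|g_\pi(y+e)-g_\pi(y)|^2\lesssim\omega^2\int_0^1U(y+te)^2dt+\eta\,\omega\int_0^1F(y+te)\,dt.
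$$

The maps $y\mapsto y+te(y)$ are uniformly bi-Lipschitz. Integration gives

$$
\|g_\pi(\cdot+e)-g_\pi\|^2_{L^2(\mu)}\lesssim\omega^2w/k+\omega\eta^2\lesssim\Delta\Lambda^{-13}. \tag{15}
$$

Let $u_\pi$ be $\tau g_\pi$ mollified at radius $\omega$ and multiplied by a smooth cutoff. The cutoff equals one on $\{|y|\le R-3\}$ and vanishes outside $\{|y|\le R-2\}$. By (13) and (15),

$$
\sup|u_\pi|\lesssim\tau\eta,\qquad\sup|\nabla u_\pi|\lesssim\tau\eta/\omega\le\Lambda^{-13},\qquad\|u_\pi-\tau g_\pi\|_{L^2(\mu)}\lesssim\tau\sqrt\Delta\,\Lambda^{-13/2}.
$$

Since $k^{2+1/n}\ge N\Lambda^{42}$, we also have

$$
N\big(\|u_\pi\|^2+\|\nabla u_\pi\|^2\big)\lesssim N\tau^2\Delta/\omega^2=\Lambda^{40}Nw/k\le Ck\Lambda^{-2}.
$$

This last estimate is where the exponent $\gamma$ enters.

Let $T_\pi=\mathrm{id}+u_\pi$, acting on each target separately. Apply Lemma 5 with $p=Cr\log N$ and with $b\lesssim\Lambda^{-13}$ large enough that nothing is clipped. With probability at least $1-C/N$,

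$$
\sum_jL_j[u_\pi](y_j)\ge-k\qquad\text{for all }\nu'\text{ and all }\pi\in\mathcal C(\nu'). \tag{16}
$$

Next take $\nu_1,\nu_2,\pi_1,\pi_2\in\mathcal C(\nu')$. Put $e=T_{\pi_2}^{-1}T_{\pi_1}-\mathrm{id}$ and

$$
\Theta(y)=(\psi_{\nu_1}-\psi_{\nu_2})(y+e(y))-(\psi_{\nu_1}-\psi_{\nu_2})(y).
$$

The relation $e(y)=u_{\pi_1}(y)-u_{\pi_2}(y+e(y))$ shows that $|e|\lesssim\tau\eta$, and hence $|e|\le\omega$. It also gives $|\nabla e|\le\frac12$ and

$$
\|e-\tau(h_{\pi_1}-h_{\pi_2})\|_{L^2(\mu)}\lesssim\tau\sqrt\Delta\,\Lambda^{-13/2}.
$$

Write $\Theta=\int_0^1\langle(g_{\nu_1}-g_{\nu_2})(y+te),e\rangle\,dt$ and use (15). On the support of $\mu$ we get $|\Theta|\lesssim\tau\eta^2$, and $\int|\Theta|\,d\mu\lesssim\tau\Delta$. Moreover,

$$
\Big|\int\Theta\,d\mu-\tau\langle h_{\nu_1}-h_{\nu_2},h_{\pi_1}-h_{\pi_2}\rangle_{L^2(\mu)}\Big|\lesssim\tau\Delta\Lambda^{-13/2}.
$$

Apply Bernstein's inequality with a union bound over all $e^{Cr\log N}$ choices of the five measures. The deviation of $\sum_j\Theta(y_j)$ from $N\int\Theta\,d\mu$ is

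$$
\lesssim\tau\sqrt{kN\Delta\eta^2}+k\tau\eta^2\le2\tau N\Delta k^{-1/4},
$$

where we used $Nw\ge k^{3/2}$. Thus, with probability at least $1-C/N$, all choices satisfy

$$
\Big|\frac1{\tau N}\sum_j\Theta(y_j)-\langle h_{\nu_1}-h_{\nu_2},h_{\pi_1}-h_{\pi_2}\rangle_{L^2(\mu)}\Big|\lesssim\Delta\Lambda^{-13/2}. \tag{17}
$$

Call $Y$ *typical* if (3), (6), (16), (17) and the conclusions of Lemma 3 hold.

*Step 3: The displaced data nearly determine the measure.*

Let $Y_1,Y_2$ be typical, with $T_{\pi_1}Y_1=T_{\pi_2}Y_2$. Suppose that $\nu_i\in\mathcal C(\nu')$ is nearly optimal for $Y_i$ and that $\operatorname{dist}(\nu_i,\pi_i)\le\rho$, where $\rho\ge\sqrt\Delta\Lambda^{-3}$. We claim that

$$
\operatorname{dist}(\nu_1,\pi_2)\le4\rho. \tag{18}
$$

Adding the two near-optimality inequalities gives

$$
\sum_j\Theta(y_{1,j})=(\Phi_{\nu_1}-\Phi_{\nu_2})(Y_2)-(\Phi_{\nu_1}-\Phi_{\nu_2})(Y_1)\lesssim N\Delta.
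$$

Let $t=\operatorname{dist}(\nu_1,\nu_2)$. The inner product in (17) is at least $t^2-2\rho t$. Therefore $t^2-2\rho t\lesssim\Delta\Lambda^{-13/2}$, and so $t^2-2\rho t\le\rho^2$ for large $N$. Hence $t\le3\rho$, which gives (18).

*Step 4: Counting.*

For $0\le i\le\lfloor\log_4\Lambda\rfloor$, put $\rho_i=4^i\sqrt\Delta\Lambda^{-3}$. Let $n_i(\nu)$ be the number of elements of $\mathcal C(\nu')$ within $\rho_i$ of $\nu\in\mathcal C(\nu')$.

These numbers lie in $[1,e^{Cr\log N}]$, and there are at least $c\log N$ radii. So some $i$ satisfies $n_{i+1}(\nu)\le e^{Cr}n_i(\nu)$. For the first such $i$, give $\nu$ the *label* $(i,v)$, where $v=\lfloor\log n_i(\nu)\rfloor$. There are at most $N$ labels.

For each bad typical $Y$, some label occurs in Step 1, together with success, with probability at least $1/(2N)$. Fix $\nu'$ and a label $(i,v)$, and let $\mathcal B$ be the corresponding set of bad typical $Y$.

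For $\pi\in\mathcal C(\nu')$, let $E_\pi$ be the set of typical $Y$ for which some $\nu\in\mathcal C(\nu')$ is nearly optimal, has this label, and lies within $\rho_i$ of $\pi$.

Fix $Y\in\mathcal B$. Sum over $\pi$ the probability that $\tilde\pi$ is a success, has this label, and lies within $\rho_i$ of $\pi$. The sum is at least $e^v/(2N)$. By (14), each term is at most $\Lambda^{-cr}1_{E_\pi}(Y)$. Therefore $Y$ lies in at least $e^v\Lambda^{cr}/(2N)$ of the sets $E_\pi$.

On the other hand, (16) and a change of variables give $\Pr(E_\pi)\le e^k\Pr(T_\pi E_\pi)$. By (18), a point lies in at most $e^{v+1+Cr}$ of the sets $T_\pi E_\pi$. Hence

$$
\frac{e^v\Lambda^{cr}}{2N}\Pr(\mathcal B)\le\sum_\pi\Pr(E_\pi)\le e^{k+v+1+Cr}.
$$

Summing over $\nu'$ and the labels, the bad typical data have probability at most

$$
\exp\big(Ck\log N-c\,k\log^2N\big)\le1/N .
$$

∎

**Proof of Theorem 2.** Choose $\delta\le\varepsilon/23$. Start from $k_0=N^\gamma\Lambda^{21}$ and $w_0=C_2k_0^{-1/n}$, which is a resolution by (8). If $w_0\le k_0^{3/2}/N$, then $N^{2n/(3n+2)}\le k_0$ and Theorem 1 suffices.

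Otherwise, as long as $w_t>k_t^{3/2}/N$, put

$$
k_{t+1}=\Lambda^{\delta/3}k_t,\qquad w_{t+1}=\Lambda^{\frac23(\delta/3-1)}w_t .
$$

Each step divides $\zeta=w^{3/2}/k$ by $\Lambda$. It also gives $w_{t+1}\le\Lambda^{-1/2}w_t$ and preserves $k/N\le w\le C_2k^{-1/n}$. This deterministic sequence stops within $2/\delta$ steps, so $k_t\le N^\gamma\Lambda^{22}$ throughout.

If the instance is not $\beta$-trivial, then $\hat\nu$ is spread. Outside an event of probability $C/N$, Lemma 9 shows inductively that every $(k_t,w_t)$ is a resolution. Lemma 6, applied to the last pair, gives $K\lesssim N^{\gamma+22\delta}$. ∎

### E. The Lower Bound

**Proof of Theorem 3.** Let $\varpi$ be the uniform probability measure on $\mathbb S^n$, and let $y\sim\mathcal N(0,\sigma^2I)$.

*The population solution.* For $\nu=m\varpi$, the number $\mathbb EB_x^\nu(y)^2$ does not depend on $x\in\mathbb S^n$. It is continuous in $m$. Since $\int B^\nu_x\,d\varpi=1/m$ and $B^\nu_x\le2|y|+1/m$, it lies between $m^{-2}$ and $(C+1/m)/m$. It therefore equals $\kappa^2$ for some $m_*$.

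Put $\nu^*=m_*\varpi$, enlarging $C_1$ if necessary so that $\nu^*\in\mathcal M$. In this proof, $B_x$ denotes $B_x^{\nu^*}$.

Moving the mass of $\nu^*$ to nearest sources changes $\psi_{\nu^*}(y)$ by at most $|y|/N$. The rounding $\nu^\circ$ of $\hat\nu$ therefore satisfies $\Phi_{\nu^\circ}(Y)\ge\Phi_{\nu^*}(Y)-C$. Put

$$
\xi=\nu^\circ-\nu^*,\qquad V=\int B_x\,d\xi,\qquad H(x)=\sum_j\big(B_x(y_j)^2-\kappa^2\big).
$$

Lemma 1 gives

$$
c\sum_jV(y_j)^2\le C+\int H\,d\xi. \tag{19}
$$

*Spherical harmonics.* We can write $B_x(y)=|y|\,(\langle x,y/|y|\rangle-t)_+$, where $t=t(|y|)$ solves

$$
m_*|y|\int(\langle x,e\rangle-t)_+\,d\varpi=1\qquad(|e|=1).
$$

The set $\mathcal A=\{y:|t(|y|)|\le\frac12\}$ is a fixed compact annulus, on which $t$ is a smooth change of the radial variable.

By the Funk–Hecke formula [20], the kernel $(\langle x,e\rangle-t)_+^q$ acts on harmonics of degree $l$ by a scalar $b_l^{(q)}(t)$. For $q\in\{1,2\}$, $l>q$ and $|t|<1$, repeated use of Rodrigues' formula gives

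$$
b_l^{(q)}(t)=c_{l,q}\,(1-t^2)^{n/2+q}\,P_{l-q-1}^{(n/2+q,\,n/2+q)}(t),\qquad c\,l^{-n/2-q}\le c_{l,q}\le C\,l^{-n/2-q}.
$$

For $l>q$ and $t\le-1$ the scalar is zero. The weighted bound for Jacobi polynomials and Darboux's formula [19, Theorems 7.32.2 and 8.21.8] yield

$$
\sup_t|b_l^{(2)}(t)|^2\le Cl^{-(n+5)}\quad(l\ge3),\qquad\int_{-1/2}^{1/2}b_l^{(1)}(t)^2dt\ge c(1+l)^{-(n+3)}\quad(l\ge0).
$$

For bounded $l$, the second estimate holds because the second derivative of $b_l^{(1)}$ is a nonzero polynomial times a positive weight.

Let $\xi_l$ and $H_l$ be the components of degree $l$, with norms in $L^2(\varpi)$. The space of harmonics of degree $l$ has dimension $O((1+l)^{n-1})$. Hence

$$
\mathcal I:=\int_{\mathcal A}V^2\ge c\sum_l(1+l)^{-(n+3)}\|\xi_l\|_2^2,\qquad\mathbb E\|H_l\|_2^2\le CN(1+l)^{-6}. \tag{20}
$$

*The noise term.* Let $l_0=N^{1/(2n+1)}$. There is a zonal convolution $\mathcal P$ whose kernel has bounded $L^1$ norm and whose multiplier lies in $[0,1]$, equals one for $l\le l_0$, and vanishes for $l\ge2l_0$ [20, Section 2.6]. By (20), Cauchy–Schwarz and Markov's inequality, with probability tending to one,

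$$
\Big|\int\mathcal PH\,d\xi\Big|\lesssim\sqrt{\mathcal I\,Nl_0^{\,n-2}} .
$$

Here we used $n\ge2$.

For fixed $x$, the variable $(H-\mathcal PH)(x)$ is a sum of independent centered terms. By (20) and rotation invariance, its variance is at most $CNl_0^{-5}$. The size of the $j$-th term and its Lipschitz constant in $x$ are at most $C(1+|y_j|^2)$. Truncation at $|y_j|\le R$, Bernstein's inequality and a fine net give, with probability tending to one,

$$
\sup_x|H-\mathcal PH|\lesssim\sqrt{Nl_0^{-5}}+1\lesssim l_0^{\,n-2}.
$$

*From the sample to the population.* We may assume $K\le l_0^n$, since otherwise the bound on $K$ holds. The Chernoff bound, uniformly over $\nu^\circ\in\mathcal M_{\lfloor l_0^n\rfloor}$, gives

$$
N\mathcal I\lesssim\sum_jV(y_j)^2+l_0^n\sup_{\mathcal A}V^2 .
$$

The function $V$ is bounded and Lipschitz on the $(n+1)$-dimensional annulus $\mathcal A$, with constant bounds. Hence $\sup_{\mathcal A}|V|^{n+3}\le C\mathcal I$. Inserting these estimates in (19), we obtain

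$$
N\mathcal I\lesssim l_0^{\,n-2}+\sqrt{\mathcal I\,Nl_0^{\,n-2}}+l_0^n\,\mathcal I^{2/(n+3)} .
$$

Since $N=l_0^{2n+1}$, whichever term on the right is largest, we conclude that

$$
\mathcal I\lesssim l_0^{-(n+3)}. \tag{21}
$$

*Few atoms cannot be this accurate.* We use the standard bump function argument for quadrature. The sphere contains $2K$ disjoint caps of radius $cK^{-1/n}$, and $K$ of them miss the support of $\nu^\circ$. Let $g$ be a sum of smooth bumps of height one on these caps.

Then $\int g\,d\varpi\ge c$. The Sobolev norm of $g$ of order $s$ is at most $CK^{s/n}$, by scaling for integer $s$ and by interpolation otherwise. Take $s=(n+3)/2$. By (20),

$$
c\,m_*\le\Big|\int g\,d\xi\Big|\le C\sqrt{\mathcal I}\,K^{(n+3)/(2n)} .
$$

With (21), this gives $K\gtrsim l_0^n=N^{n/(2n+1)}$.

*The instance is not trivial.* For $x\in\mathbb S^n$ and $\nu=\delta_x/\kappa$, we have $\Phi_\nu(Y)=\sum_j\varphi_x(y_j)-\kappa N$. This corresponds to the single representative $x$, and it is at most

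$$
\Big|\sum_jy_j\Big|-\big(\tfrac12+\kappa\big)N=-\big(\tfrac12+\kappa+o_P(1)\big)N.
$$

Apply Lemma 1 to $\nu^*$ and $\nu$, and take expectations. The linear term cancels, because $\mathbb EB_x^2=\kappa^2$ on the sphere. The quadratic term is a positive constant, by the first inequality of (20) applied to $\nu-\nu^*\ne0$. Thus, for some $\beta>0$,

$$
\mathbb E\Phi_{\nu^*}(Y)\ge-\big(\tfrac12+\kappa-2\beta\big)N .
$$

Since $\Phi\ge\Phi_{\nu^*}-C$, the law of large numbers shows that the instance is not $\beta$-trivial, with probability tending to one. The limit of $\log K/\log N$ now follows from Theorem 2. ∎
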